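# Denoising Distances under Bounded Noise: Minimax Rates and the Lee–Yang Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding and clustering methods built on geometric graphs need accurate pairwise distances. For $N$ signals in $\mathbb R^p$ observed with Gaussian noise and $p\gg\log N$, the best possible uniform error is of order $(p\log N)^{1/4}$. We ask which other noise laws share this barrier. For a known bounded noise law without gaps, we prove that the barrier can be beaten if and only if two conditions hold. The characteristic function must have only real zeros, which is the Lee–Yang property, and the difference of two noise coordinates must have infinite second-order Fisher information.

For densities with power-law edges, we determine the minimax error up to constants. It depends on the edge exponent and on the largest multiplicity of a zero. Uniform noise allows an error of order $\sqrt{\log N}$ in every dimension. For Gaussian noise truncated at $a$ standard deviations, there is a critical level $a_*\approx2.15$: the error does not grow with $p$ below it, grows as $p^{1/7}$ at it, and grows as $p^{1/4}$ above it. In the dimension-free cases, communities supported on separated manifolds can be recovered exactly at arbitrarily small signal-to-noise ratio.

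## 1 Introduction

Geometric graphs, spectral embeddings, and many clustering algorithms see a dataset only through its pairwise distances. In the model
$$x_j=s_j+z_j\in\mathbb R^p,\qquad j\in[N],\tag{1.1}$$
the distances of interest are $D^{(\mathrm s)}_{ij}=\|s_i-s_j\|$, and each of the $p$ noise coordinates perturbs them.

Wang and Ding [1] show that radius selection, spectral embedding, and community recovery all succeed once these distances are estimated uniformly well. For signals in an $m$-dimensional subspace and noise level $\sigma$, their cross-fitted projection attains the error $\sigma\{(m\log N)^{1/4}+\sqrt{\log N}\}$ under conditions on the signal strength and the noise covariance. They also prove a matching lower bound. When no subspace is available, $\sigma\asymp1$, and $p\gg\log N$, this rate is
$$\psi_N:=(p\log N)^{1/4}.$$

Their upper bound covers sub-Gaussian noise, whereas their lower bound is proved for Gaussian noise. This leaves a natural question: *for which noise laws is $\psi_N$ the true rate?* The central limit theorem suggests that the answer is all of them, since a squared distance is a sum of $p$ independent terms.

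That guess is wrong. Let the noise coordinates be uniform on $[-1,1]$, put $y=x_i-x_j$, and consider
$$\widehat D_{ij}^2=\sum_{l=1}^p4\Big\lfloor\frac{|y_l|}2\Big\rfloor\Big(\Big\lfloor\frac{|y_l|}2\Big\rfloor+1\Big).\tag{1.2}$$
This estimator is unbiased for the squared clean distance, and a coordinate in which the two signals agree contributes exactly zero. Its error is $O(\sqrt{\log N})$ for every $p$. Yet tilting the uniform density by any fixed small amount restores the rate $\psi_N$. In this paper, we show that the complex zeros of the characteristic function account for the difference.

### 1.1 Overview of our methodology

The usual estimator sums $y_l^2-v$, where $v$ is the noise variance of $y_l$. If $\zeta$ is a zero of the characteristic function of the noise, then $e^{\mathrm i\zeta y_l}$ has mean zero whatever the signals are. We add a series of such terms that cancels $y_l^2-v$ on nearly the whole range of the noise. For real $\zeta$, these exponentials are bounded. For a non-real $\zeta$, they grow, and that same zero produces two signal distributions with different energies that cannot be told apart.

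Theorem 3.5 gives the resulting necessary and sufficient condition for beating $\psi_N$. Theorem 3.6 gives the exact rate for densities with power-law edges. The table lists some cases, with $n=p/\log N$.

| Noise law | Minimax error divided by $\sqrt{\log N}$ |
|---|---|
| Uniform, arcsine, or Gaussian truncated at $a<a_*$ | $1$ |
| Gaussian truncated at $a=a_*$ | $n^{1/7}$ |
| Semicircle | $n^{1/6}$ |
| Epanechnikov | $(n/\log n)^{1/4}$ |
| Gaussian truncated at $a>a_*$, or any asymmetric Beta law | $n^{1/4}$ |

### 1.2 Related literature

We first discuss the fourth-root rate, then irregular noise, and finally zeros of characteristic functions.

Under Gaussian noise, $p^{1/4}$ is the classical rate for detecting a vector and for estimating its norm [2, 3]. The uniform version for distances is due to Wang and Ding [1]. Our lower bounds borrow their device of planting many independent bits, each slightly uncertain. Norm estimation in the worst case over a class of noise laws is studied in [4], whereas we fix the law. Independent noise on each pairwise measurement leads to a different problem [5].

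The second-order Fisher information appears in work on the absolute continuity of randomly translated sequences [6]. Reiß and Wahl [7] show that a hard edge speeds up the estimation of norms of smooth functions in a Poisson boundary model. Our signals have no smoothness, and a hard edge alone is not enough. The unbiasedness of (1.2) is equivalent to the classical second-moment identity for a quantizer with triangular dither [8], and dithering has been used to preserve distances in quantized embeddings [9].

In density deconvolution, real zeros of the characteristic function are an obstacle [10]. Belomestny and Goldenshluger [11] handle them with one-sided Laplace inversion, and our kernel (2.2) applies their construction to the function $[\theta]_+^2$. Laws with only real zeros are named after the Lee–Yang theorem [12]. The level $a_*$ corresponds to a constant of de Bruijn–Newman type for the uniform law; see [13] for such constants. To our knowledge, the Lee–Yang property has not previously been shown to decide a minimax rate.

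### 1.3 Notation

Let $F$ be the law of a noise coordinate, normalized so that the convex hull of its support is $[-1,1]$. For independent $z,z'\sim F$, let $w=z-z'$ have law $G$ and variance $v$. Write
$$\widehat F(\xi)=\mathbb Ee^{\mathrm i\xi z},\qquad M(\lambda)=\mathbb Ee^{\lambda z}.$$
We call $F$ *Lee–Yang* if every complex zero of $\widehat F$ is real. We identify a density with the measure it defines.

Fix an even $C^\infty$ function $\omega$ with $\mathbf 1_{[-1,1]}\le\omega\le\mathbf 1_{[-2,2]}$, and put $\omega_R(y)=\omega(y/R)$. Write $[x]_+=\max\{x,0\}$, and $[x]_T$ for $x$ clipped to $[-T,T]$. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $F$. A bound holds *with overwhelming probability* if, for every $\nu>0$, it holds with a constant depending on $\nu$ outside an event of probability $O(N^{-\nu})$.

### 1.4 Organization

Section 2 describes the estimator. Section 3 states the denoising guarantees, and Section 4 applies them to community recovery. All proofs are in the appendices.

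## 2 Methodology

We estimate each squared distance coordinate by coordinate. For a fixed pair, $y_l=\theta_l+w_l$, where $\theta=s_i-s_j$ and the $w_l$ are i.i.d. with law $G$.

### 2.1 Scores

**Definition 2.1 (Score).** Let $0\le A\le B$, $B\ge1$, and $0\le\beta\le1$. A measurable function $g:\mathbb R\to\mathbb R$ is an *$(A,B,\beta)$-score* if, for all $\theta\in\mathbb R$,
$$|\mathbb Eg(\theta+w)-\theta^2|\le\beta\theta^2,\qquad \mathbb E\{g(\theta+w)-\theta^2\}^2\le A+B\theta^2,\qquad \sup_{|y|\le10}|g(y)-y^2|\le B.\tag{2.1}$$

The parameter $A$ is the cost of a coordinate that carries no signal. The usual choice $g(y)=y^2-v$ is a $(C,C,0)$-score. Beating $\psi_N$ calls for scores with $A\to0$.

### 2.2 Scores built from the zeros

Suppose that $F$ is Lee–Yang and has power-law edges with exponent $\alpha\le2$ (Assumption 3.3).

**One-sided kernel.** Let $V$ have an even $C^\infty$ density supported in $[-1,1]$. For $0<u\le1$, define
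$$\Psi_u(\lambda)=\frac{2\,\mathbb Ee^{u\lambda V}}{\lambda^3M(\lambda)^2},\qquad H_u(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\lambda=1}\Psi_u(\lambda)e^{\lambda y}\,d\lambda.\tag{2.2}$$

**Unbiased score.** Appendix C shows that $H_u$ vanishes for $y<2-u$ and that
$$g_u(y):=H_u(y)+H_u(-y)-u^2\mathbb EV^2=y^2-v+\sum_{\widehat F(\zeta)=0}P_\zeta(y)e^{\mathrm i\zeta y}.\tag{2.3}$$
Here $P_\zeta(y)e^{\mathrm i\zeta y}$ is the residue of $\Psi_u(\lambda)e^{\lambda y}$ at $\mathrm i\zeta$. If $\zeta$ has multiplicity $\kappa_\zeta$, the polynomial $P_\zeta$ has degree at most $2\kappa_\zeta-1$.

**Damping of multiple zeros.** The terms with $\kappa_\zeta\ge2$ grow too fast, so we switch them off beyond a radius $R\ge10$:
$$g_{u,R}(y):=g_u(y)-\{1-\omega_R(y)\}\sum_{\kappa_\zeta\ge2}P_\zeta(y)e^{\mathrm i\zeta y}.\tag{2.4}$$

### 2.3 From scores to distances

The algorithm clips the correction $g(y_l)-y_l^2$ to control its tails. It returns to the usual estimator at large distances, where the bias of $g$ would dominate.

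> **Algorithm 1: Distance denoising with a score**
>
> **Input:** observations $x_1,\dots,x_N$ and an $(A,B,\beta)$-score $g$.
>
> For each pair $i<j$, with $y=x_i-x_j$:
> 1. Set $U=\big(\sum_ly_l^2\mathbf 1\{|y_l|\ge6\}\big)^{1/2}$ and $T=B+U\sqrt{B/\log N}$.
> 2. Set $Q_0=\sum_l(y_l^2-v)$ and $Q_1=\sum_l\{y_l^2+[g(y_l)-y_l^2]_T\}$.
> 3. Set $\widehat D_{ij}=[Q_1]_+^{1/2}$ if $\beta Q_0\le\psi_N^2$, and $\widehat D_{ij}=Q_0^{1/2}$ otherwise.
>
> **Output:** the symmetric matrix $\widehat D$ with zero diagonal.

## 3 Guarantees for denoising

### 3.1 Setting and assumptions

The clean signals are i.i.d. from a compactly supported *clean law* on $\mathbb R^p$, on which we impose no other condition. The following assumption is in force throughout.

**Assumption 3.1 (Bounded noise).** The noise coordinates are i.i.d. with a fixed known law $F$, normalized as in Section 1.3, and are independent of the signals. Moreover, $n:=p/\log N\to\infty$ as $N\to\infty$.

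Any bounded nondegenerate law can be normalized in this way. A shift does not affect distances, and a change of scale multiplies all errors by the same factor.

**Assumption 3.2 (No gaps).** The density $f$ of the absolutely continuous part of $F$ satisfies
$$\int_{-1}^1\frac{\min\{\mathbb P(z\le x),\mathbb P(z>x)\}^2}{f(x)}\,dx<\infty.$$

**Assumption 3.3 (Power-law edges).** The law $F$ has density $f(x)=(1-x)^{\alpha-1}(1+x)^{\alpha'-1}f_0(x)$ on $(-1,1)$, where $\alpha,\alpha'>0$ and $f_0$ is positive and $C^\infty$ on $[-1,1]$.

Assumption 3.2 holds under Assumption 3.3, and also for every unimodal density.

**Minimax error.** Let $\mathcal R_N(F)$ be the infimum of the numbers $b$ for which some estimator satisfies $\mathbb P\{\|\widehat D-D^{(\mathrm s)}\|_{\max}\le b\}\ge1/2$ under every clean law. The level $1/2$ is immaterial. Our upper bounds hold with overwhelming probability, and our lower bounds hold with probability tending to one.

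### 3.2 Denoising with a score

**Proposition 3.4 (Denoising error bound).** Let $g$ be an $(A,B,\beta)$-score, and let $n\ge1$. For every $\nu>0$ and all fixed signals, with probability at least $1-C_\nu N^{-\nu}$, Algorithm 1 satisfies
$$\|\widehat D-D^{(\mathrm s)}\|_{\max}\le C_\nu\sqrt{\log N}\,\big\{(nA)^{1/4}+B^{1/2}+\beta^{1/2}n^{1/4}\big\},$$
where $C_\nu$ depends only on $\nu$.

The score $y^2-v$ gives $\mathcal R_N(F)\lesssim\psi_N$ for every $F$.

### 3.3 When the Gaussian rate can be beaten

For a law $Q$, define the *second-order Fisher information* by $I_2(Q)=\int h^2\,dQ$ if the distributional second derivative has the form $Q''=hQ$ with $h\in L^2(Q)$. Otherwise set $I_2(Q)=\infty$. For a smooth positive density $q$, this is $\int(q'')^2/q$.

**Theorem 3.5 (Lee–Yang dichotomy).** Suppose Assumption 3.2 holds.

(a) If $\widehat F$ has a non-real zero, or if $I_2(G)<\infty$, then $\mathcal R_N(F)\asymp\psi_N$.

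(b) If $F$ is Lee–Yang and $I_2(G)=\infty$, then $\mathcal R_N(F)=o(\psi_N)$.

Assumption 3.2 is used only in the case of a non-real zero. Every Lee–Yang law is symmetric (Lemma D.3), so every asymmetric law without gaps has the rate $\psi_N$, however sharp its edges. The same is true of every law with finite Fisher information (Lemma D.1).

The hard pairs in part (a) are at distance $O(\psi_N)$. The lower bound therefore persists if a vanishing multiplicative error is allowed, as in the affine event of [1].

### 3.4 Minimax rates

If $F$ is Lee–Yang, let $\kappa$ be the supremum of the multiplicities of the zeros of $\widehat F$. Otherwise let $\kappa=\infty$. Define
$$r_{\rm zero}=n^{\frac{\kappa-1}{4\kappa-1}},\qquad r_{\rm edge}=\begin{cases}1,&\alpha\le1,\\ n^{\frac{\alpha-1}{2\alpha}},&1<\alpha\le3/2,\\ n^{\frac{4\alpha-5}{12(\alpha-1)}},&3/2<\alpha<2,\\ (n/\log n)^{1/4},&\alpha=2,\\ n^{1/4},&\alpha>2,\end{cases}$$
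with $r_{\rm zero}=n^{1/4}$ when $\kappa=\infty$. If $\alpha\ne\alpha'$, then $\kappa=\infty$, so the choice of edge does not matter below.

**Theorem 3.6 (Minimax rates).** Under Assumption 3.3,
$$\mathcal R_N(F)\asymp\sqrt{\log N}\,\max\{r_{\rm edge},r_{\rm zero}\}.$$
Algorithm 1, with a suitable score, attains this rate with overwhelming probability.

For $f\propto(1-x^2)^{\alpha-1}$, the transform is a multiple of $\xi^{1/2-\alpha}J_{\alpha-1/2}(\xi)$. Its zeros are real and simple [14, Chapter XV], so every edge regime occurs. The next corollary shows that the zeros can change the rate while the edge exponent stays fixed.

**Corollary 3.7 (Truncated Gaussian noise).** The equation $\int_0^1e^{-a^2x^2/2}\cos(2\pi x)\,dx=0$ has a unique positive root $a_*$, numerically about $2.15$. For standard Gaussian noise conditioned on $[-a,a]$, with $a$ fixed,
$$\mathcal R_N\asymp\begin{cases}\sqrt{\log N},&a<a_*,\\ p^{1/7}(\log N)^{5/14},&a=a_*,\\ (p\log N)^{1/4},&a>a_*.\end{cases}$$

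**Remark 3.8 (Comparison with [1]).** When $\alpha\le1$ and $\kappa=1$, our bound removes the term $(m\log N)^{1/4}$, the noise-floor factor $\sqrt{1+\rho_N}$, the multiplicative error, and all conditions on the signal covariance from the bound of [1]. In exchange, we need i.i.d. noise coordinates with a known law, which their algorithm does not. Our constants are not uniform in $F$.

For signals confined to a subspace of dimension $m\gg\log N$, our lower bounds hold with $m$ in place of $p$, by taking a coordinate subspace. Outside the dimension-free case, we do not prove matching upper bounds in terms of $m$.

## 4 Recovery guarantees under the multi-community model

We use the model of [1, Section 4]. The clean law is a mixture of a fixed number of communities, at least two, with weights bounded below. Each community is supported on a connected compact $d$-dimensional $C^2$ submanifold, and $\Delta$ is the smallest distance between two supports. Under each community law, a ball of radius $r\le\Delta$ around a support point has mass $\asymp(r/L)^d$. The shell with radii $(1\pm u)r$ has mass $\lesssim u(r/L)^d$ for $u\le1/2$.

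The strong consistency theorem of [1, Section 4.3] applies under the condition
$$(\log\log N)^2\max\{b_N,\ L(\log N/N)^{1/d}\}=o(\Delta).\tag{4.1}$$
It states that admissible neighbor counts exist, and that their recursive spectral algorithm recovers every label with overwhelming probability on the event that its input is within $Cb_N$ of $D^{(\mathrm s)}$ entrywise. The algorithm is run with an admissible count, a regular kernel, zero thresholds, and the true number of communities. Theorem 3.6 supplies this event, which gives the following.

**Corollary 4.1 (Exact recovery).** Suppose Assumption 3.3 holds, and (4.1) holds with $b_N=\sqrt{\log N}\max\{r_{\rm edge},r_{\rm zero}\}$. Then the recursive algorithm of [1], run on the output of Algorithm 1, recovers every label with overwhelming probability. If $\alpha\le1$ and $\kappa=1$, the condition does not involve $p$.

For example, take two concentric circles of radii $\log N$ and $2\log N$ under uniform noise. The denoising hypotheses of [1] require $p=o(N\log^2N)$. Corollary 4.1 gives exact recovery however large $p$ is. Our lower bounds concern distances, and we do not claim that (4.1) is necessary for recovering labels.

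## Appendix A. Proofs in Section 3.2

**Idea of the proof.** The random clipping level lies between two deterministic levels. The lower one is large enough to keep the clipping bias small, and the upper one is small enough for Bernstein's inequality.

*Proof of Proposition 3.4.* Fix a pair and put
$$D=\|\theta\|,\qquad\ell=\log N,\qquad\delta=\sqrt\ell\,\{(nA)^{1/4}+B^{1/2}\}.$$
Constants in this proof depend only on $\nu$.

*Step 1: the clipping level.* Call a coordinate *large* if $|\theta_l|\ge8$, and let $D_*^2$ be the sum of $\theta_l^2$ over large coordinates. Since $|w_l|\le2$, we have $\frac34D_*\le U\le\frac32D$. Hence
$$T_1:=B+\tfrac34D_*\sqrt{B/\ell}\ \le\ T\ \le\ T_2:=B+\tfrac32D\sqrt{B/\ell}.$$
Define
$$X_l=g(y_l)-y_l^2,\qquad Y_l=y_l^2-\theta_l^2+[X_l]_{T_1},\qquad Z_l=\big[\min\{|X_l|,T_2\}-T_1\big]_+.$$
Then $|Q_1-D^2|\le|\sum_lY_l|+\sum_lZ_l$, and both sums have independent terms.

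*Step 2: means.* At a coordinate that is not large, $|X_l|\le B$, so no clipping occurs. At a large coordinate, $|y_l^2-\theta_l^2|\le5|\theta_l|$, and (2.1) gives $\mathbb EX_l^2\le CB\theta_l^2$. Therefore
$$\sum_l\mathbb E\big[|X_l|-T_1\big]_+\le CBD_*^2/T_1\le C\sqrt{B\ell}\,D.$$
It follows that $|\sum_l\mathbb EY_l|+\sum_l\mathbb EZ_l\le\beta D^2+C\delta D$.

*Step 3: fluctuations.* At coordinates that are not large, $|Y_l|\le CB$ and $\mathbb EY_l^2\le A+B\theta_l^2$. At large coordinates, $[X_l]_{T_1}$ and $Z_l$ are bounded by $T_2$ and have second moments at most $CB\theta_l^2$. Apply Bernstein's inequality to these three families, and Hoeffding's inequality to $y_l^2-\theta_l^2$ over the large coordinates. Outside an event of probability $CN^{-\nu-2}$, the total deviation from the mean is at most
$$C\{\sqrt{(pA+BD^2)\ell}+T_2\ell\}\le C(\delta^2+\delta D).$$
Hoeffding's inequality also applies to $Q_0-D^2=\sum_l(2\theta_lw_l+w_l^2-v)$. Thus, outside an event of that order of probability,
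$$|Q_1-D^2|\le\beta D^2+C(\delta D+\delta^2),\qquad|Q_0-D^2|\le C(\sqrt\ell\,D+\psi_N^2).\tag{A.1}$$

*Step 4: square roots.* The error $e=|[Q_1]_+^{1/2}-D|$ satisfies $e\max\{e,D\}\le|Q_1-D^2|$. By (A.1), $e\le\beta D+C\delta$.

Since $\ell\le\psi_N^2$, (A.1) also gives $D^2\le2Q_0+C\psi_N^2$. If $\beta Q_0\le\psi_N^2$, it follows that $\beta D\le C\sqrt\beta\,\psi_N$. Otherwise,
$$|Q_0^{1/2}-D|=\frac{|Q_0-D^2|}{Q_0^{1/2}+D}\le C(\sqrt\ell+\sqrt\beta\,\psi_N).$$
A union bound over the pairs completes the proof. ∎

**The estimator (1.2).** Its score is $g(y)=8\sum_{j\ge1}j\,\mathbf 1\{|y|\ge2j\}$. For uniform noise,
$$8\,\mathbb P(\theta+w\ge2j)=a_{j-1}-2a_j+a_{j+1},\qquad a_j=[\theta-2j]_+^2.$$
Summation by parts gives $\mathbb Eg(\theta+w)=[\theta]_+^2+[-\theta]_+^2=\theta^2$. For $|\theta|\le2$, we have $g(\theta+w)\in\{0,8\}$ almost surely, so its second moment is $8\theta^2$. For $|\theta|>2$, we have $|g(\theta+w)-\theta^2|\le C|\theta|$. Bernstein's and Hoeffding's inequalities give the first bound of (A.1) without clipping, with $\beta=0$ and $\delta=\sqrt\ell$. Step 4 then gives the error $O(\sqrt{\log N})$ for every $p$.

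## Appendix B. Proofs in Section 3.3

### B.1 Reduction to one coordinate

The *overlap* of two laws is $\int\min\{dP,dQ\}$. Put $n_0=\lfloor n\rfloor$.

**Lemma B.1 (Many pairs).** Let $\Pi_0,\Pi_1$ be laws on $\mathbb R^{n_0}$ supported on $\{\|\theta\|\le a\}$ and $\{\|\theta\|\ge a+b\}$, respectively. Suppose that $\Pi_0*G^{\otimes n_0}$ and $\Pi_1*G^{\otimes n_0}$ have overlap at least a constant $c_1\in(0,1)$. Then $\mathcal R_N(F)\gtrsim b\sqrt{\log N}$.

*Proof.* *Step 1: a random clean law.* Let $K=\lfloor c\log N\rfloor$, where $c\le1$ is small enough that $c_1^K\ge N^{-1/2}$. Independently for each site $t\in[N]$, draw:

- a fair bit $\varepsilon_t$;
- a vector $\theta^{(t)}\sim\Pi_{\varepsilon_t}^{\otimes K}$, padded with zeros to length $p$;
- an independent center $\mu_t$, uniform on $[-pN^2,pN^2]^p$.

Let the clean law be uniform on the $2N$ labeled atoms $\mu_t$ and $\mu_t+\theta^{(t)}$. Reveal to the estimator the label of the atom behind each observation.

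Call a site *good* if each of its two atoms is sampled exactly once. The expected number of good sites is $(1+o(1))N/(4e)$, and changing one label changes this number by at most two. By the bounded differences inequality, at least $N/20$ sites are good with probability tending to one.

*Step 2: only differences matter.* The data at a good site are equivalent to $(\mu_t+z',\ \theta^{(t)}+z-z')$, where $z,z'$ are its two noise vectors. Replacing $\mu_t+z'$ by $\mu_t$ changes the joint law of the data, $\varepsilon_t$, and $\theta^{(t)}$ by at most $N^{-2}$ in total variation. Make this replacement at all good sites, at total cost $o(1)$.

The only information about $\varepsilon_t$ is now $\theta^{(t)}+z-z'$. Its two conditional laws have overlap at least $c_1^K\ge N^{-1/2}$.

*Step 3: some bit is missed.* The good sites are independent, so the best rule for recovering all their bits treats them separately. It succeeds with probability at most $(1-N^{-1/2}/2)^{N/20}\to0$.

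An estimator with error below $b\sqrt K/2$ would recover all these bits by thresholding at $(a+b/2)\sqrt K$. Its success probability, averaged over the random clean law, is therefore $o(1)$, uniformly over estimators. ∎

**Lemma B.2 (Two priors).** Let $\pi_0,\pi_1$ be laws on $\mathbb R$, depending on $n$, with second moments $m_0,m_1$, and put $\tau=|m_1-m_0|>0$. Suppose that
$$\chi^2(G*\pi_1\,\|\,G*\pi_0)\lesssim\frac1n,\qquad\int\theta^4\,d(\pi_0+\pi_1)=o(n\tau^2).$$
Then $\mathcal R_N(F)\gtrsim\tau\sqrt{p/(m_0+m_1)}$.

*Proof.* The $n_0$-fold products of $G*\pi_1$ and $G*\pi_0$ have bounded relative entropy, so their overlap is bounded below [15, Lemma 2.6]. Condition $\pi_j^{\otimes n_0}$ on the event $|\|\theta\|^2-n_0m_j|\le n_0\tau/4$. By Chebyshev's inequality, this changes each law by $o(1)$ in total variation. The norms under the two conditioned laws are separated by at least $\frac14\tau\sqrt{n_0/(m_0+m_1)}$. Apply Lemma B.1. ∎

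### B.2 Proof of Theorem 3.5(a)

**Idea of the proof.** A non-real zero yields a decaying oscillation whose convolution with $G$ vanishes outside the support of $G$. Its positive and negative parts have different second moments, but they differ observably only where pure noise is abundant.

**Lemma B.3 (A hidden oscillation).** Suppose Assumption 3.2 holds and $M(\lambda)=0$. Let
$$q(\theta)=\operatorname{Re}(\lambda^3e^{-\lambda\theta})\mathbf 1\{\theta\ge0\}.$$
Then $G*q=hG$ for some $h\in L^2(G)$.

*Proof.* Since $M(\lambda)=0$,
$$F*q(x)=\operatorname{Re}\Big(\lambda^3e^{-\lambda x}\int_{z\le x}e^{\lambda z}\,dF\Big)=-\operatorname{Re}\Big(\lambda^3e^{-\lambda x}\int_{z>x}e^{\lambda z}\,dF\Big).$$
This vanishes outside $[-1,1]$ and is at most $C\min\{\mathbb P(z\le x),\mathbb P(z>x)\}$ in absolute value. By Assumption 3.2, $F*q=h_1F$ with $h_1\in L^2(F)$. Convolve with the law of $-z'$ and apply Lemma D.1(a). ∎

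*Proof of Theorem 3.5(a).* The upper bound follows from Proposition 3.4.

Suppose that $\widehat F$ has a non-real zero. Reflecting $F$ leaves $G$ unchanged, so we may assume that $M(\lambda)=0$ with $\operatorname{Re}\lambda>0$. Then $q$ decays exponentially and $\int\theta^2q=2$. Let $q_\pm$ be its positive and negative parts, put $\eta=n^{-1/2}$, and set
$$\pi_1=\Big(1-\eta\int q_+\Big)\delta_0+\eta q_+,\qquad\pi_0=\Big(1-\eta\int q_-\Big)\delta_0+\eta q_-.$$
By Lemma B.3, $G*\pi_1-G*\pi_0=\eta(h-\int q)G$. Since $G*\pi_0\ge G/2$ for large $n$, the $\chi^2$ divergence is $O(\eta^2)=O(1/n)$. Moreover, $\tau=2\eta$, and the second and fourth moments are $O(\eta)$. Lemma B.2 gives $\mathcal R_N\gtrsim\sqrt{p\eta}=\psi_N$.

Suppose instead that $I_2(G)<\infty$. Let $\pi_1=\delta_0$, and let $\pi_0$ be the Laplace law of scale $\epsilon=n^{-1/4}$. By Lemma D.1(c), the divergence is at most $I_2(G)/n$. Here $\tau=m_0=2\epsilon^2$ and the fourth moment is $O(\epsilon^4)$. Lemma B.2 gives $\mathcal R_N\gtrsim\epsilon\sqrt p=\psi_N$. ∎

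### B.3 Proof of Theorem 3.5(b)

**Idea of the proof.** If no good score exists, the Hahn–Banach theorem gives a convolution operator that keeps $G$ inside its support. Real zeros force this operator to have compact support, and the theorem of supports then forces it to be a second derivative.

*Step 1: an approximation claim.* For even $\phi\in C_c^\infty(\mathbb R)$, define
$$\mathcal B\phi(\theta)=\frac{\mathbb E\phi(\theta+w)-\mathbb E\phi(w)}{\theta^2}=\int_0^1(1-t)\,\mathbb E\phi''(t\theta+w)\,dt.$$
The second equality uses $\mathbb E\phi'(w)=0$. Thus $\mathcal B\phi\in C_0(\mathbb R)$. We claim that $(y^2,0)$ lies in the closure of the subspace $\{(\phi,\mathcal B\phi)\}$ of $L^2(G)\times C_0(\mathbb R)$.

*Step 2: duality.* Suppose not. Then there are $h\in L^2(G)$ and a finite signed measure $\mu$ such that
$$\int\phi h\,dG=\int\mathcal B\phi\,d\mu\quad\text{for all such }\phi,\qquad\int y^2h\,dG\ne0.$$
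We may replace $h$ by its even part. Take $\phi(y)=\cos(\xi y)\omega_R(y)$ and let $R\to\infty$. The second derivatives stay bounded, so dominated convergence gives, for real $\xi$,
$$\widehat{hG}(\xi)=\widehat G(\xi)\Theta(\xi),\qquad\Theta(\xi)=\int\frac{\cos(\xi\theta)-1}{\theta^2}\,d\mu(\theta).$$
The function $\Theta$ is continuous and satisfies $|\Theta(\xi)|\le C\xi^2$.

*Step 3: real zeros.* The entire function $\widehat G(\xi)=\widehat F(\xi)\widehat F(-\xi)$ has only real zeros. The quotient $\widehat{hG}/\widehat G$ is locally bounded on the real line, so it has no poles and is entire. By Lemma D.2(a) and (b), it is the Fourier transform of a compactly supported distribution $S$.

We have $S*G=hG\ne0$, so Lemma D.2(c) gives
$$\operatorname{conv}\operatorname{supp}S+[-2,2]=\operatorname{conv}\operatorname{supp}(hG)\subseteq[-2,2].$$
Hence $S$ is supported at the origin, and $\Theta$ is a nonzero polynomial. The bound $|\Theta(\xi)|\le C\xi^2$ forces $\Theta(\xi)=-c\xi^2$ with $c\ne0$. Thus $cG''=hG$, which contradicts $I_2(G)=\infty$. This proves the claim.

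*Step 4: the score.* Given $\epsilon\in(0,1)$, choose $\phi$ with $\mathbb E\{w^2-\phi(w)\}^2\le\epsilon^2$ and $\|\mathcal B\phi\|_\infty\le\epsilon$. Put
$$g(y)=y^2-\phi(y)-\mathbb E\{w^2-\phi(w)\}.$$
Its bias is $-\theta^2\mathcal B\phi(\theta)$. Also $\mathbb Eg(w)^2\le\epsilon^2$, and
$$|g(\theta+w)-\theta^2-g(w)|\le(4+\|\phi'\|_\infty)|\theta|.$$
So $g$ is a $(2\epsilon^2,B_\epsilon,\epsilon)$-score for some finite $B_\epsilon$. Proposition 3.4 gives $\limsup\mathcal R_N/\psi_N\le C\sqrt\epsilon$ with an absolute constant $C$. Let $\epsilon\to0$. ∎

## Appendix C. Proofs in Section 3.4

If $F$ is not Lee–Yang, Theorem 3.6 follows from Theorem 3.5(a). Otherwise $F$ is symmetric, so $\alpha=\alpha'$, $f_0$ is even, and $G=F*F$. If in addition $\alpha>2$, then $\int(f')^2/f<\infty$, so $I_2(G)<\infty$ and Theorem 3.5(a) applies again.

In Sections C.1 and C.2 we therefore assume that $F$ is Lee–Yang and $\alpha\le2$. Then $\kappa<\infty$ by Lemma D.3. We write $\bar f=f*f$ for the density of $G$.

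### C.1 Upper bound in Theorem 3.6

**Idea of the proof.** For small signals we use the integral (2.2), which is supported near and beyond the edge of the noise. For large signals we use the series (2.3).

Define
$$(A_u,B_u)=\begin{cases}(u^2,\ 1),&\alpha\le1,\\ (u^{4-2\alpha},\ u^{2-2\alpha}),&1<\alpha\le3/2,\\ (u^{4-2\alpha},\ u^{5-4\alpha}),&3/2<\alpha\le2.\end{cases}$$

**Lemma C.1 (Scores from the zeros).** For $0<u\le1$ and $R$ larger than a constant, $g_{u,R}$ is a $\big(CA_u,\ C(B_u+R^{4\kappa-4}),\ CR^{-3}\big)$-score.

*Proof.* *Step 1: support and unbiasedness.* Lemma D.3 and the smoothness of the density of $V$ give
$$|\Psi_u(\lambda)|\le C|\lambda|^{2\alpha-3}(1+u|\lambda|)^{-4}e^{-(2-u)|\operatorname{Re}\lambda|}.\tag{C.1}$$
This holds for $|\operatorname{Re}\lambda|\ge1$, where $M$ has no zeros. It also holds for all large $\lambda$ such that $-\mathrm i\lambda$ lies outside the discs of that lemma.

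The contour in (2.2) can thus be moved to $\operatorname{Re}\lambda=\gamma$ for any $\gamma\ge1$. Letting $\gamma\to\infty$ shows that $H_u(y)=0$ for $y<2-u$. Since $\mathbb Ee^{\lambda w}=M(\lambda)^2$ and $2/\lambda^3$ is the Laplace transform of $[y]_+^2$, Fubini's theorem gives
$$\mathbb EH_u(\theta+w)=\mathbb E[\theta+uV]_+^2.$$
By symmetry of $w$ and $V$, it follows that $\mathbb Eg_u(\theta+w)=\theta^2$.

*Step 2: the series.* The function $\Psi_u$ is odd, so the integral in (2.2) taken over $\operatorname{Re}\lambda=-1$ equals $-H_u(-y)$. Apply the residue theorem between the two lines, with horizontal sides that avoid the discs. These sides contribute $o(1)$ by (C.1). The residue at zero is $y^2+u^2\mathbb EV^2-v$, which proves (2.3).

At a simple zero, $P_\zeta(y)=a_\zeta y+b_\zeta$. Cauchy's formula on the boundaries of the discs gives
$$|a_\zeta|+|b_\zeta|\le C|\zeta|^{2\alpha-3}(1+u|\zeta|)^{-4}.\tag{C.2}$$
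The finitely many zeros not covered by this argument include all multiple zeros. At each of them, the coefficients of $P_\zeta$ are bounded uniformly in $u$. In particular, (C.2) holds at every simple zero.

*Step 3: the bound on $[-10,10]$.* We show that $|H_u(y)|\le CB_u$ for $y\le10$.

If $\alpha>1$, integrating (C.1) over $\operatorname{Re}\lambda=1$ gives
$$|H_u(y)|\le Cu^{2-2\alpha}\le CB_u\qquad(y\le10).\tag{C.3}$$

If $\alpha<1$, take $u\le t\le10$ and $\gamma=10/t$. Then
$$|H_u(y)|\le C\gamma^{2\alpha-2}\le Ct^{2-2\alpha}\qquad(y\le2+t).\tag{C.4}$$

If $\alpha=1$, Lemma D.3 gives, on $\operatorname{Re}\lambda=1$,
$$\frac2{\lambda^3M(\lambda)^2}=\frac2{c_0^2\lambda\sinh^2\lambda}+O(|\lambda|^{-2}).$$
The remainder contributes $O(1)$ to $H_u(y)$. The main term is the Laplace transform of $8c_0^{-2}\sum_{j\ge1}j\mathbf 1\{y\ge2j\}$. Its contribution is this step function averaged over the shift $uV$, which is bounded for $y\le10$.

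Since $g_{u,R}=g_u$ on $[-10,10]$, the third condition in (2.1) follows.

*Step 4: second moments for $|\theta|\le8$.* Put $t=|\theta|+u$. The variable $H_u(\theta+w)$ vanishes unless $w\ge2-t$, and
$$\mathbb P(w\ge2-t)\le Ct^{2\alpha}.\tag{C.5}$$
For $\alpha<1$, (C.4) therefore gives $\mathbb EH_u(\theta+w)^2\le Ct^{4-2\alpha}\le Ct^2$.

For $\alpha\ge1$, we have $\bar f(y)\le C[2-y]_+^{2\alpha-1}$. Plancherel's theorem on the line $\operatorname{Re}\lambda=\gamma=10/t$ gives
$$\mathbb EH_u(\theta+w)^2\le Ct^{2\alpha-1}\int_{2-u}^{2+t}H_u^2\le Ct^{2\alpha-1}\int_{\operatorname{Re}\lambda=\gamma}\frac{|\lambda|^{4\alpha-6}}{(1+u|\lambda|)^8}\,|d\lambda|.$$
The last integral is bounded as follows.

- If $\alpha=1$, it is $O(t)$.
- If $1<\alpha\le3/2$, it is $O(t^{3-2\alpha}u^{2-2\alpha})$, because $|\lambda|^{4\alpha-6}\le\gamma^{2\alpha-3}|\lambda|^{2\alpha-3}$.
- If $\alpha>3/2$, it is $O(u^{5-4\alpha})$. In this case $t^{2\alpha-1}\le C(u^{2\alpha-1}+\theta^2)$.

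In every case, $\mathbb EH_u(\theta+w)^2\le C(A_u+B_u\theta^2)$. The same bound holds for $H_u(-\theta-w)$, and hence for $g_u(\theta+w)-\theta^2$.

*Step 5: second moments for $|\theta|>8$.* Put $y=\theta+w$, so that $|y|\asymp|\theta|$ and $|y^2-v-\theta^2|\le C|\theta|$. The damped terms from the multiple zeros are at most $CR^{2\kappa-2}|\theta|$ in absolute value.

If $\alpha<1$, the coefficients in (C.2) are summable, so the simple zeros contribute $O(|\theta|)$. If $\alpha\ge1$, then $\bar f$ is bounded and the zeros are uniformly separated. Lemma D.2(d) bounds the second moment of their contribution by
$$C\theta^2\sum_\zeta|\zeta|^{4\alpha-6}(1+u|\zeta|)^{-8}\le CB_u\theta^2.$$
Together with Step 4, this proves the second condition in (2.1).

*Step 6: bias.* Let $\zeta$ be a multiple zero and put $\phi=(1-\omega_R)P_\zeta$. The derivative $\phi^{(2\kappa_\zeta)}$ is $O(1/R)$ and vanishes on $[-R,R]$. Since $\widehat G=\widehat F^2$, we have $\mathbb E[w^je^{\mathrm i\zeta w}]=0$ for $j<2\kappa_\zeta$. Taylor expansion of $\phi$ at $\theta$ gives
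$$\big|\mathbb E\,\phi(\theta+w)e^{\mathrm i\zeta(\theta+w)}\big|\le CR^{-1}\mathbf 1\{|\theta|\ge R-2\}\le CR^{-3}\theta^2.$$
Summing over the finitely many multiple zeros proves the first condition in (2.1). ∎

*Proof of the upper bound.* Take $R=n^{1/(8\kappa-2)}$, so that $R^{2\kappa-2}=R^{-3/2}n^{1/4}=r_{\rm zero}$. For $\alpha<2$, take
$$u=n^{-1/2}\ \ (\alpha\le1),\qquad u=n^{-1/(2\alpha)}\ \ (1<\alpha\le\tfrac32),\qquad u=n^{-1/(6\alpha-6)}\ \ (\tfrac32<\alpha<2).$$
Then $(nA_u)^{1/4}=B_u^{1/2}=r_{\rm edge}$, and Proposition 3.4 gives the claim.

For $\alpha=2$, let $g$ be the average of $g_{u,R}$ over $u=2^{-1},\dots,2^{-K}$. If $|\theta|\le2^{-K}$ and $u'\le u$ are two of these values, (C.3) and (C.5) give
$$\mathbb E|H_u(\theta+w)H_{u'}(\theta+w)|\le C(u'/u)^2.$$
Summing over the pairs of scales gives $\mathbb E\{g(\theta+w)-\theta^2\}^2\le C/K$. If $|\theta|>2^{-K}$, then $A_u=1\le4^K\theta^2$, and Lemma C.1 bounds the same quantity by $C(8^K+R^{4\kappa-4})\theta^2$.

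So $g$ is a $(C/K,\ C(8^K+R^{4\kappa-4}),\ CR^{-3})$-score. Take $K=\lfloor\frac14\log_8n\rfloor$ and apply Proposition 3.4. ∎

### C.2 Lower bound in Theorem 3.6

*Step 1: the term $\sqrt{\log N}$.* Let $G_\pm$ be $G$ conditioned on $\pm w\ge1$. In the first coordinate, take $\Pi_0=\delta_2*G_-$ and $\Pi_1=\delta_2*G_+$, and set the other coordinates to zero. These laws are supported on $[0,1]$ and $[3,4]$. After convolution with $G$, both dominate $G([1,2])\cdot\delta_2*G_+*G_-$. Lemma B.1 gives $\mathcal R_N\gtrsim\sqrt{\log N}$.

*Step 2: edges with $1<\alpha\le3/2$.* Let
$$f_\pm=\tfrac12\{f(\cdot-\epsilon)\pm f(\cdot+\epsilon)\}.$$
Take $\pi_1=\delta_0$ and $\pi_0=\frac14\delta_{-2\epsilon}+\frac12\delta_0+\frac14\delta_{2\epsilon}$. Then $G*\pi_0=f_+*f_+$ and $G=f_+*f_+-f_-*f_-$. By Lemma D.1(a),
$$\chi^2(G\,\|\,G*\pi_0)\le\Big(\int f_-^2/f_+\Big)^2.$$

Within $2\epsilon$ of an endpoint, the bound $|f_-|\le f_+$ shows that the contribution to the integral is $O(\epsilon^\alpha)$. At an interior point at distance $t>2\epsilon$ from the endpoints, $|f_-|\le C\epsilon t^{\alpha-2}$ and $f_+\ge ct^{\alpha-1}$. These points also contribute $O(\epsilon^\alpha)$.

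The divergence is thus $O(\epsilon^{2\alpha})$. With $\epsilon=n^{-1/(2\alpha)}$, Lemma B.2 gives $\mathcal R_N\gtrsim\epsilon\sqrt p=\sqrt{\log N}\,r_{\rm edge}$.

*Step 3: edges with $3/2<\alpha\le2$.* Here a sparse set of signal coordinates of order one masks the edge. Take
$$\pi_1=(1-\epsilon^2)\delta_0+\epsilon^2\mathcal N(0,1),\qquad\pi_0=\pi_1*\Lambda_\epsilon,$$
where $\Lambda_\epsilon$ is the Laplace law of scale $\epsilon$.

We have $\bar f''=f'*f'$ and $|f'(x)|\le C(1-|x|)^{\alpha-2}$. In particular $f'\in L^2$, so $\bar f''$ is bounded. With $t=2-|y|\in(0,2]$, these facts give $|\bar f''(y)|\le Ct^{2\alpha-3}$, while $\bar f(y)\ge ct^{2\alpha-1}$. The law $G*\mathcal N(0,1)$ has finite $I_2$ and a density bounded below on $[-2,2]$. By Lemma D.1(c),
$$\chi^2(G*\pi_1\,\|\,G*\pi_0)\le\epsilon^4I_2(G*\pi_1)\le C\epsilon^4\Big(1+\int_0^2\frac{t^{4\alpha-6}}{t^{2\alpha-1}+\epsilon^2}\,dt\Big).$$

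Write $\epsilon^2=u^{2\alpha-1}$ and split the integral at $t=u$. The right side is $O(u^{6\alpha-6})$ if $\alpha<2$, and $O(\epsilon^4\log(1/\epsilon))$ if $\alpha=2$. Choose $u=n^{-1/(6\alpha-6)}$ in the first case and $\epsilon=(n\log n)^{-1/4}$ in the second.

We have $m_1=\epsilon^2$ and $m_0=3\epsilon^2$. The fourth moments are $O(\epsilon^2)$, and $n\epsilon^2\to\infty$. Lemma B.2 gives $\mathcal R_N\gtrsim\epsilon\sqrt p=\sqrt{\log N}\,r_{\rm edge}$.

*Step 4: a multiple zero.* Let $\zeta$ have multiplicity $\kappa\ge2$, and let $q,h$ be as in Lemma B.3 with $\lambda=\mathrm i\zeta$. Put
$$\eta=n^{-1/2},\qquad R=n^{1/(8\kappa-2)},\qquad q_R=q\,\omega_R.$$
One integration by parts gives $\int q_R=O(1)$, and four give $\int\theta^2q_R=2+O(1/R)$.

For $y\le R-2$, the functions $G*q_R$ and $G*q$ agree. For $y>R-2$,
$$G*q_R(y)=\operatorname{Re}\big\{\lambda^3e^{-\lambda y}\,\mathbb E[e^{\lambda w}\omega_R(y-w)]\big\}=O(R^{-2\kappa}),$$
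by Taylor expansion, since $\mathbb E[w^je^{\lambda w}]=0$ for $j<2\kappa$. Hence $G*q_R=hG+e_R$, where $|e_R|\le CR^{-2\kappa}$ and $e_R$ is supported in $[R-2,2R+2]$.

Define
$$\pi_0=(1-3R|\zeta|^3\eta)\delta_0+|\zeta|^3\eta\,\mathbf 1_{[0,3R]},\qquad\pi_1=\pi_0+\eta\Big(q_R-\delta_0\int q_R\Big).$$
Both are probability laws for large $n$. The law $G*\pi_0$ dominates $G/2$ and has density at least $|\zeta|^3\eta$ on the support of $e_R$. Therefore
$$\chi^2(G*\pi_1\,\|\,G*\pi_0)\le C(\eta^2+\eta R^{1-4\kappa})\le C/n.$$

Here $\tau\asymp\eta$ and $m_0+m_1\lesssim\eta R^3$. The fourth moments are $O(\eta R^5)=O(R^{6-4\kappa})=o(1)$, while $n\tau^2\asymp1$. Lemma B.2 gives
$$\mathcal R_N\gtrsim\sqrt{p\eta}\,R^{-3/2}=\sqrt{\log N}\,r_{\rm zero}.$$
Steps 1–4 together prove the lower bound. ∎

### C.3 Proof of Corollary 3.7

After rescaling, $f\propto e^{-tx^2}$ on $[-1,1]$ with $t=a^2/2$. So $\alpha=1$, and it remains to find $\kappa$. Put
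$$\phi(\xi)=\int_{-1}^1e^{-tx^2}\cos(\xi x)\,dx,\qquad E(\xi)=e^{\xi^2/(4t)}\phi(\xi).$$

*Step 1: the real zeros.* Integration by parts gives $2t\phi'+\xi\phi=2e^{-t}\sin\xi$. Hence
$$E'(\xi)=t^{-1}e^{-t}e^{\xi^2/(4t)}\sin\xi.$$
On $[0,\infty)$, the increments of $E$ between consecutive multiples of $\pi$ alternate in sign and strictly increase in size. Since $E(0)>0$, the local maxima $E((2i+1)\pi)$ are all positive. The local minima $E(2i\pi)$ are nondegenerate and strictly decreasing.

*Step 2: counting.* Let $j$ be large and even. By (D.1) and Rouché's theorem, $\phi$ has exactly $2j$ zeros in the square $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|<(j+\frac12)\pi$. Also $\phi((j+\frac12)\pi)>0$. By Step 1 and evenness, the number of real zeros in this square, with multiplicity, is
$$4\,\#\{1\le i\le j/2:\ E(2i\pi)\le0\}.$$
So all zeros are real if and only if $\phi(2\pi)\le0$. More precisely, $\kappa=1$, $2$, or $\infty$ according as $\phi(2\pi)$ is negative, zero, or positive.

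*Step 3: the critical level.* Let $W(t)=\int_0^1e^{-tx^2}\cos(2\pi x)\,dx=\phi(2\pi)/2$. The cosine changes sign twice on $(0,1)$. By the rule of signs for Laplace transforms [16, Part V, Problem 80], $W$ has at most two real zeros. Now $W(0)=0$, $W'(0)=-1/(2\pi^2)$, and $W(t)>0$ for large $t$. So $W$ has exactly one positive zero, where it changes sign from negative to positive. Theorem 3.6 gives the three rates. ∎

## Appendix D. Technical lemmas

**Lemma D.1 (Convolution and information).** Let $Q_1,Q_2$ be laws on $\mathbb R$.

(a) If $h_i\in L^2(Q_i)$, then $(h_1Q_1)*(h_2Q_2)=h\,(Q_1*Q_2)$ with $\|h\|_{L^2(Q_1*Q_2)}\le\|h_1\|_{L^2(Q_1)}\|h_2\|_{L^2(Q_2)}$.

(b) We have $I_2(Q_1*Q_2)\le I_2(Q_1)$. If $F$ has finite Fisher information, then $I_2(G)<\infty$.

(c) If $\Lambda_\epsilon$ has density $e^{-|x|/\epsilon}/(2\epsilon)$, then $\chi^2(Q_1\,\|\,Q_1*\Lambda_\epsilon)\le\epsilon^4I_2(Q_1)$.

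*Proof.* For (a), take independent $X_i\sim Q_i$, set $h(X_1+X_2)=\mathbb E[h_1(X_1)h_2(X_2)\mid X_1+X_2]$, and apply Jensen's inequality. Part (b) follows from (a) and $(Q_1*Q_2)''=Q_1''*Q_2=Q_1'*Q_2'$.

For (c), the identity $\widehat\Lambda_\epsilon(\xi)=(1+\epsilon^2\xi^2)^{-1}$ gives $Q_1-Q_1*\Lambda_\epsilon=-\epsilon^2(Q_1*\Lambda_\epsilon)''$. The divergence therefore equals $\epsilon^4I_2(Q_1*\Lambda_\epsilon)$, and (b) applies. ∎

**Lemma D.2 (Classical facts).**

(a) *Lindelöf* [17]. If a quotient of two entire functions of exponential type is entire, then it has exponential type.

(b) *Paley–Wiener–Schwartz* [18, Section 7.3]. An entire function of exponential type with polynomial growth on $\mathbb R$ is the Fourier transform of a compactly supported distribution.

(c) *Titchmarsh–Lions* [18, Theorem 4.3.3]. For compactly supported distributions, $\operatorname{conv}\operatorname{supp}(S_1*S_2)=\operatorname{conv}\operatorname{supp}S_1+\operatorname{conv}\operatorname{supp}S_2$.

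(d) *Plancherel–Pólya* [19]. For uniformly separated real frequencies $\zeta$ and any interval $I$ of length four, $\int_I|\sum_\zeta c_\zeta e^{\mathrm i\zeta y}|^2\,dy\le C\sum_\zeta|c_\zeta|^2$. The constant depends only on the separation.

**Lemma D.3 (The characteristic function).**

(a) Every Lee–Yang law $F$ is symmetric about zero.

(b) Let $F$ be symmetric and satisfy Assumption 3.3 with $\alpha\le2$. There is $c_0>0$ such that, for $\operatorname{Re}\xi\ge0$ and $|\xi|\ge1$,
$$\widehat F(\xi)=c_0\xi^{-\alpha}\big\{\cos(\xi-\pi\alpha/2)+O(e^{|\operatorname{Im}\xi|}/|\xi|)\big\}.\tag{D.1}$$
Consider the open discs of radius $1/2$ around the positive zeros of this cosine, together with their reflections in the origin. All but finitely many contain exactly one zero of $\widehat F$, which is simple. For large $\xi$ outside the discs, $|\widehat F(\xi)|\ge c|\xi|^{-\alpha}e^{|\operatorname{Im}\xi|}$.

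*Proof.* (a) Since $\widehat F(-\xi)=\overline{\widehat F(\xi)}$ on $\mathbb R$, the real zeros are symmetric, with multiplicity. Hadamard's factorization gives
$$\widehat F(\xi)=e^{\mathrm i\xi\mathbb Ez}\prod_{\zeta>0}(1-\xi^2/\zeta^2),$$
with zeros repeated according to multiplicity. So $z-\mathbb Ez$ is symmetric, and the normalization of the support forces $\mathbb Ez=0$.

(b) Since $f_0$ is even and smooth, repeated division by $1-x^2$ gives
$$f_0(x)=\sum_{j=0}^4d_j(1-x^2)^j+(1-x^2)^5f_1(x),$$
with $d_0>0$ and $f_1$ smooth. The last term contributes a compactly supported $C^4$ function to $f$, whose transform is $O(e^{|\operatorname{Im}\xi|}|\xi|^{-4})$.

For the other terms, use Poisson's integral and Hankel's expansion [14, Sections 3.3 and 7.21]. For $b>0$,
$$\int_{-1}^1(1-x^2)^{b-1}e^{\mathrm i\xi x}\,dx=\sqrt\pi\,\Gamma(b)\Big(\frac2\xi\Big)^{b-1/2}J_{b-1/2}(\xi)=\frac{2^b\Gamma(b)}{\xi^b}\Big\{\cos\Big(\xi-\frac{\pi b}2\Big)+O\Big(\frac{e^{|\operatorname{Im}\xi|}}{|\xi|}\Big)\Big\}.$$
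Taking $b=\alpha+j$ proves (D.1). For large $\xi$ with $\operatorname{Re}\xi\ge0$ outside the discs, the cosine has modulus at least $ce^{|\operatorname{Im}\xi|}$. The remaining claims follow from this bound, Rouché's theorem, and the evenness of $\widehat F$. ∎
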